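\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{With Dependent Tasks, Join-the-Shortest-Queue Can Be Unstable\\ Under Every Work-Conserving Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study servers that execute jobs made of dependent tasks, where each task may run on any server of a given set. This extension of the Adversarial Job Queueing model was proposed by Cholvi et al. For independent tasks on identical servers, sending each task to the shortest eligible queue (JSQ) is stable at every load below $1$. We show that with dependent tasks JSQ can be unstable at arbitrarily low load, under every work-conserving scheduling policy. This happens even with identical servers, a single tree-shaped job type, Poisson arrivals and i.i.d.\ exponential service times. Against an adversary, tree-shaped jobs with two layers of unit tasks are enough, and the injection rate that the best policy can guarantee for such jobs on $n$ servers is $\Theta(1/\log\log n)$. Finally, we give a variant of JSQ that uses only layer numbers and the work in the eligible queues. Combined with priority to lower layers, it is stable against every adversary of rate below $1$, for arbitrary AND/OR dependencies.
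\end{abstract}

\section{Introduction}

This work is about distributed systems in which a job consists of dependent tasks and each task can be executed by several servers. A request to a microservice application is an example, and so is a flow that visits replicated network functions. Such a system makes two kinds of decisions. An \emph{allocation rule} chooses the server of each task, and a \emph{scheduling policy} chooses the order in which a server executes its tasks.

Cholvi, Echag\"ue, Fern\'andez Anta and Thraves Caro~\cite{CEFT} introduced the Adversarial Job Queueing (AJQ) model to study the stability of dependent tasks. Their adversary fixes the allocation. They conclude by proposing that it should only give each task a set of eligible servers, so that the effect of allocation on stability can be studied. We take up this question.

The standard allocation rule is \emph{Join-the-Shortest-Queue} (\textit{JSQ}). When tasks are independent and servers are identical, it loses no capacity, whichever work-conserving policy is used. When tasks are dependent and the allocation is fixed, a suitable policy loses no capacity either. One would therefore expect \textit{JSQ} to be safe when it is combined with a suitable policy. We show that there is no such work-conserving policy, however small the load.

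\subsection{Related Work}

For jobs with a single task, Foss and Chernova~\cite{FC} proved that \textit{JSQ} with \textit{FIFO} service is stable under the natural load condition, in a setting that includes identical servers. Bramson~\cite{B11} extended this to all work-conserving policies. Sharifnia~\cite{Sh} showed that \textit{JSQ} can be unstable with nonidentical servers, because it may send tasks to servers that are inefficient for them. Dai, Hasenbein and Kim~\cite{DHK} studied Jackson-type networks in which some customers join the shortest queue, and determined stability for two stations. In these last two models, allocation can change the amount of work that a job requires. In ours it cannot.

Underloaded networks can be unstable under particular policies, such as static priorities~\cite{LK,RS} and MaxWeight~\cite{BDW}. For \textit{FIFO} this happens at arbitrarily low load, both with stochastic arrivals~\cite{B94} and in Adversarial Queuing Theory~\cite{BKRSW,BGL}. From these works we borrow the idea of a backlog that moves through many stages while a larger one accumulates. All of those examples become stable if the policy is changed. Andrews, Fern\'andez, Goel and Zhang~\cite{AFGZ} exhibited scheduling policies that no choice of routes can stabilize. We prove the opposite kind of statement: a routing rule that no work-conserving policy can stabilize.

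On the positive side, routes can be selected at injection using a record of past assignments~\cite{AFGZ}. Li et al.~\cite{Li} recently obtained throughput optimality for DAG jobs with i.i.d.\ arrivals. They place each whole job using virtual queues, and schedule by the nearest-to-origin policy analyzed by Gamarnik~\cite{G}. Pedarsani, Walrand and Zhong~\cite{PWZ} stabilize DAG jobs on flexible servers under stationary arrivals by adapting the capacity given to each task type. Our stable rule handles adversarial arrivals, keeps no history, and does not look at tasks that are not yet active.

\subsection{Our Work}

In Section~\ref{sec:steady} we construct, for every $r>0$, a system of size polynomial in $1/r$ in which copies of one tree-shaped job arrive at a constant rate. A static allocation gives every server load at most $r$. Under \textit{JSQ}, the backlog grows linearly for every work-conserving policy (Theorem~\ref{thm:steady}). With unit tasks and one initial burst, this holds for every such schedule, even one computed offline. With Poisson arrivals and exponential tasks, it holds with positive probability from the empty state.

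The reason is that \textit{JSQ} stores tasks in spare servers while a shared pool is congested, and releases them in a burst when the pool drains. The order of service can prevent neither effect.

In Section~\ref{sec:shallow} we ask how little dependence is needed when the arrivals are adversarial. Two layers of unit tasks give instability at every positive rate. If queues are compared by their work, chains of two tasks are enough (Theorem~\ref{thm:two}). We also give a policy that is optimal up to a constant factor for two-layer trees of unit tasks (Theorem~\ref{thm:prop}). The resulting threshold on $n$ servers is $\Theta(1/\log\log n)$.

In Section~\ref{sec:repair} we repair the rule. If a task discounts the queued work of deeper layers in a suitable way, and servers give priority to lower layers, then the system is stable at every rate below $1$ (Theorem~\ref{thm:repair}). This holds in the full model, with AND/OR dependencies, activation delays and unequal processing times.

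Our counterexamples use large eligible sets, and their constants are very large. They rule out general guarantees, and are not meant to describe typical workloads.

\section{Model}\label{sec:model}

There are $n$ identical servers, each with an unbounded queue. Jobs are as in~\cite{CEFT}, except that every task has a nonempty set of \emph{eligible} servers.

{\bf Jobs.} A job has at most $L$ tasks. Task $k$ has a processing time $t_k\in[T_{min},T_{max}]$, where $T_{min}>0$, an activation delay of at most $D_{max}$, and a family of feasibility sets. It becomes \emph{feasible} when all tasks in one of these sets are completed, and is \emph{blocked} until then. It is then \emph{delayed} for its activation delay, after which it is \emph{active}. Layer $1$ consists of the tasks that are feasible at injection. Layer $j$ consists of the remaining tasks that are feasible once layers $1,\dots,j-1$ are completed. Every task must have a layer. A job is \emph{pending} until all its tasks are completed.

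A \emph{unit job} is injected at an integer time, has processing times $1$ and activation delays $0$, and each of its tasks outside layer $1$ waits for exactly one task, its parent.

{\bf Adversary.} An adversary is an \emph{$(r,b)$-adversary} if each task can be given an eligible \emph{reference server} so that, for every server $s$ and interval $I$,
\begin{equation}\label{eq:adv}
N_s(I)\le r|I|+b .
\end{equation}
Here $N_s(I)$ is the total processing time of the tasks injected during $I$ with reference server $s$. The system is not told the reference servers.

{\bf Allocation rule.} When a task becomes active, it is placed irrevocably in the queue of an eligible server. Let $Q_s(t)$ be the number of tasks at $s$, including the one in service. \textit{JSQ} chooses an eligible server with the fewest tasks. \emph{Join-the-Shortest-Workload} (\textit{JSW}) chooses one with the least remaining work. Ties are broken arbitrarily. The two rules coincide for unit jobs.

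At any instant, completions occur first, then tasks are allocated one at a time, and then free servers start new tasks. Quantities at time $t$ are measured after these events. For a function $x$ we write $x(u,t]=x(t)-x(u)$.

{\bf Scheduling policy.} As in~\cite{CEFT}, all policies are work conserving: a server with a nonempty queue is never idle. Service is not preemptive. Policies are otherwise unrestricted. In particular, they may be centralized and may know all future injections.

\begin{definition}
A system is \emph{stable} if $\sup_{s,t}Q_s(t)<\infty$.
\end{definition}

{\bf Markovian variant.} We also consider Poisson arrivals, with independent exponential processing times of mean $1$ that are not known in advance. In this variant a policy may preempt tasks or share a server among them. Equivalently, each server has an independent Poisson clock of rate $1$, and at each tick a nonempty server completes one of its tasks.

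\section{Instability of \textit{JSQ} at a Constant Arrival Rate}\label{sec:steady}

\subsection{The System}

Fix an integer $h\ge100$, and let
\[
\varepsilon=10^{-6}h^{-3},\qquad \mu=\varepsilon/2,\qquad D=200\,\varepsilon^{-3},\qquad M=1600\,\varepsilon^{-5},\qquad \alpha=\frac1{h\mu}.
\]
The numbers $D$, $M$, $\mu M$ and $\alpha$ are integers. We measure sets of jobs by their \emph{mass}, each job having mass $\mu$. Jobs arrive at rate $\alpha$, so mass arrives at rate $1/h$.

A \emph{gate} consists of a \emph{pool} of $M$ servers and of $D$ \emph{side servers} $g_1,\dots,g_D$. A job crosses the gate by executing a chain of $D$ tasks. The $i$-th of them is eligible at $g_i$ and at the whole pool. The \emph{level} $\ell(t)$ of the gate is the length of the shortest queue in its pool.

The system has $2h-1$ disjoint gates, which a job crosses in the order
\[
F_1,\dots,F_h,\ G_1,\dots,G_{h-1}.
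\]
These crossings form one chain of tasks, the \emph{spine} of the job. Let $y_0(t)$ be the mass injected by time $t$, and let $y_k(t)$ be the mass that has crossed $F_k$. Let $x_1=y_h$, and let $x_{k+1}(t)$ be the mass that has crossed $G_k$. Thus $y_0\ge\dots\ge y_h=x_1\ge\dots\ge x_h$. Each gate has an input, an output, a control and a weight:
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Gate & Input & Output & Control & Weight\\ \hline
$F_k$, $k<h$ & $y_{k-1}$ & $y_k$ & $x_k$ & $5$\\
$F_h$ & $y_{h-1}$ & $y_h$ & $x_h$ & $2$\\
$G_k$, $k<h$ & $x_k$ & $x_{k+1}$ & $x_k$ & $4$\\ \hline
\end{tabular}
\end{center}
Consider the spine task whose completion adds a job to $x_k$. For each gate with control $x_k$ and weight $w$, this task has $w\mu M$ additional children. They are leaves, eligible at the pool of that gate. This completes the description of the job, which we call $J$.

If tasks are spread evenly over the pools and the side servers are not used, each server has load at most
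\begin{equation}\label{eq:load}
\alpha(D+5\mu M)/M\le 6/h .
\end{equation}

Let $N\ge3M$ be an integer. At time $0$, the system contains only jobs of total mass $N$ whose first task in $F_h$ has been allocated by \textit{JSQ}. We count them as having crossed $F_1,\dots,F_{h-1}$. Let
\[
e(t)=\varepsilon(N+t),\qquad \delta(t)=\frac{N+t}{3M}\ge1 .
\]

\begin{definition}
An execution under \textit{JSQ} is \emph{regular} if the following hold for all $0\le u\le t$. First, $|y_0(t)-N-t/h|\le e(t)$. Second, during $(u,t]$ every server completes at most $t-u+\delta(t)$ tasks, and it completes at least $t-u-\delta(t)$ if it is nonempty throughout $[u,t)$.
\end{definition}

The next two lemmas are deterministic, and hold for every regular execution.

\subsection{Behavior of a Gate}

A gate with a high level diverts jobs to its side servers, where they advance slowly. On the other hand, a side queue is never much longer than the level. Hence almost all these jobs must leave by the time the pool drains.

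\begin{lemma}\label{lem:gate}
Consider a regular execution and a gate with input $y$, output $z$, control $x$ and weight $w$. Let $0\le u\le t$.
\begin{enumerate}
\item[(G1)] $\ell(t)\ge \ell(u)+w\,x(u,t]-(t-u)-e(t)$.
\item[(G2)] If $u\le u'\le t$ and $\ell>0$ on $[u',t)$, then $\ell(t)\le\ell(u)+w\,x(u,t]-(t-u')+e(t)$. The choice $u'=t$ is always allowed.
\item[(G3)] If $\ell(u)+w\,x(u,t]+e(t)<t-u$, then $z(t)\ge y(u)-e(t)$.
\item[(G4)] If $\ell\ge e(t)$ on $[u,t)$, then $z(t)\le y(u)+e(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $e=e(t)$ and $\delta=\delta(t)$. We first show that every server $s$ of the gate satisfies
\begin{equation}\label{eq:balance}
Q_s(t)\le\ell(t)+3\delta .
\end{equation}
Suppose $Q_s(t)>0$, and let $t'\le t$ be the last time at which $s$ received a task. That task was eligible at every pool server $s'$, so $Q_s(t')\le Q_{s'}(t')+1$. Since then, $s$ has been nonempty and has completed at least $t-t'-\delta$ tasks, while $s'$ has completed at most $t-t'+\delta$. This proves~\eqref{eq:balance}.

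In particular, the average queue length in the pool is between $\ell$ and $\ell+3\delta$. During $(u,t]$ the pool receives exactly $Mw\,x(u,t]$ leaves. At most $2(N+t)/\mu$ jobs have been injected by time $t$, so the pool receives at most $2D(N+t)/\mu=Me/2$ spine tasks. Counting arrivals and completions, and using $4\delta\le e/2$, gives (G1) and (G2).

Under the hypothesis of (G3), property (G2) shows that $\ell(t')=0$ for some $t'\in[u,t)$. By~\eqref{eq:balance}, the gate then holds at most $3\delta(M+D)\le2(N+t)$ tasks. Hence $y(t')-z(t')\le2\mu(N+t)=e$, which gives (G3).

For (G4), suppose that a side server has at least $e/2$ tasks at some time in $[0,t]$. It then has at least $e/4$ tasks during the next $e/8$ time units. So the integral of its queue length over $[0,t+e/8]$ is at least $e^2/32$. A job has at most one task in the side servers at any time. Therefore the sum of these integrals over all side servers is at most
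\[
2(N+t+e/8)^2/\mu\le 6(N+t)^2/\varepsilon .
\]
It follows that at most $192\varepsilon^{-3}<D$ side servers reach $e/2$.

Choose a side server $g_i$ that does not. At every allocation during $(u,t]$, all pool queues have length at least $e-1>e/2$. So \textit{JSQ} sends to $g_i$ every task that is eligible there. Every job that enters the gate after $u$ and leaves by $t$ is thus served by $g_i$. These jobs have mass at most $\mu(t+\delta)\le e$.
\end{proof}

\subsection{Growth of the Backlog}

The system evolves in rounds. A round starts with a batch of mass $W$ in $F_h$. The batch raises the level of $G_1$, and is held there for about $4W$ time units. The same then happens in $G_2,\dots,G_{h-1}$. Meanwhile, the batch blocks $F_1,F_2,\dots,F_h$ during overlapping periods, so that new jobs are passed along these gates without escaping. The round lasts about $4hW$, and ends with mass about $4W$ in $F_h$. The following definition records the errors that we allow.

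\begin{definition}
Given $W>0$, let $E=7h\varepsilon W$, $\sigma=8hE$ and $\tau=20\sigma$. A time $v$ \emph{starts a round} of size $W$ and base $f$ if
\begin{enumerate}
\item[(i)] $y_0(v)=f+W$ and $N+v\le2hW$;
\item[(ii)] $f\le x_h(v)\le x_1(v)\le f+\sigma$;
\item[(iii)] every gate has level at most $6\sigma$ at time $v$;
\item[(iv)] $y_1(v)\ge f+W-\sigma/4$ and $y_{h-1}(v)\ge f+W-2\tau$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:round}
In a regular execution, if $v$ starts a round of size $W$, then some $v'\ge v+W$ starts a round of size at least $3.5W$. Moreover, $y_0(t)-x_h(t)\ge(N+t)/(14h)$ for all $t\in[v,v']$.
\end{lemma}

\begin{proof}
All times used below lie in $[v,v+5hW]$, where $e(t)\le E$. The choice of $\varepsilon$ gives $(h+3)\tau\le W/100$. We call a gate \emph{closed} when its level is at least $E$. Let $f'=y_1(v)-2hE$, so that
\[
f+W-\sigma/2\le f'\le f+W .
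\]
Let $v_0=v$. For $1\le k<h$, let $v_k$ be the first time $t\ge v_{k-1}+\tau$ at which $G_k$ is not closed. Define $v_h$ in the same way using $F_h$.

{\bf Few jobs get ahead of the batch.} If $t\ge u+\tau$ and $G_k$ is closed on $[u+\tau,t)$, then
\begin{equation}\label{eq:front}
x_{k+1}(t)\le x_k(u)+\tau/4+3E .
\end{equation}
To see this, take the least $u'\in[u,u+\tau]$ such that $G_k$ is closed on $[u',t)$. By (G4), $x_{k+1}(t)\le x_k(u')+E$, which suffices if $u'=u$. Otherwise the level is below $E$ just before $u'$, and (G1) gives $4(x_k(u'-)-x_k(u))\le\tau+2E$. A jump of $x_k$ is at most $\mu(M+D)\le E$, so~\eqref{eq:front} follows.

{\bf The batch advances.} We prove by induction on $k=1,\dots,h$ that $v_{k-1}\le v+4.2(k-1)W$ and
\begin{enumerate}
\item[(a)] $x_k(v_{k-1})\le f+k\tau$;
\item[(b)] $x_k(v_{k-1}+\tau)\ge f+W-3\tau$;
\item[(c)] $x_k(v_{k-1}+W)\ge f'+(h-k)E$;
\item[(d)] $y_{k-1}(v_{k-1}+\tau)\le f'+3\sigma/4+(k-1)E$.
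\end{enumerate}
We use two facts about a gate with control $x_k$ and weight $w$. By (a) and (b), $x_k(v_{k-1},v_{k-1}+\tau]\ge0.99W$. Hence, by (G1),
\begin{equation}\label{eq:closed}
\text{the gate is closed on }[v_{k-1}+\tau,\ v_{k-1}+(w-0.1)W].
\end{equation}
Conversely, suppose that $x_k(t)\le f'+\sigma$ and that the level is positive on $[v_{k-1}+\tau,t)$. Then (G2) with $u=v$ gives $0\le6\sigma+w(W+\sigma)-(t-v_{k-1}-\tau)+E$, and so
\begin{equation}\label{eq:drain}
t<v_{k-1}+(w+0.2)W .
\end{equation}

{\bf Case $k=1$:} Claim (a) follows from (ii). Claim (d) follows from
\[
y_0(v+\tau)\le f+W+\tau/h+2E\le f'+3\sigma/4 .
\]
By~\eqref{eq:front}, $x_h(v+\tau)\le x_2(v+\tau)\le f+\sigma+\tau/4+3E$. For the gate $F_h$ we therefore have
\[
\ell(v)+2x_h(v,v+\tau]+E\le8\sigma+\tau/2+7E<\tau .
\]
Now (G3) gives $x_1(v+\tau)\ge y_{h-1}(v)-E$, which implies (b).

By~\eqref{eq:closed} and~\eqref{eq:front}, $x_2(v+W)\le f+\tau$. So the controls of $F_2,\dots,F_h$ increase by at most $\tau$ during $(v,v+W]$. Since $6\sigma+5\tau+2E<6\tau$, properties (G2) and (G3) give $y_j(t+6\tau)\ge y_{j-1}(t)-E$ whenever $j\ge2$ and $[t,t+6\tau]\subseteq[v,v+W]$. Applying this for $j=2,\dots,h$ yields $x_1(v+W)\ge y_1(v)-hE$, which implies (c).

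{\bf From $k<h$ to $k+1$:} Apply~\eqref{eq:closed}, (G4) and (d) to $F_k$. For $t\le v_{k-1}+4.9W$ we obtain
\begin{equation}\label{eq:rear}
x_k(t)\le y_k(t)\le f'+3\sigma/4+kE\le f'+\sigma .
\end{equation}
Then~\eqref{eq:closed} and~\eqref{eq:drain}, applied to $G_k$, give
\[
3.9W\le v_k-v_{k-1}\le4.2W .
\]
So~\eqref{eq:rear} gives (d) for $k+1$, and~\eqref{eq:front} gives (a). At time $v_k$ the level of $G_k$ is below $E$. By (c) and~\eqref{eq:rear}, $x_k(v_k,v_k+\tau]\le\sigma$. Hence (G3) applies, and
\[
x_{k+1}(v_k+\tau)\ge x_k(v_k)-E\ge f'+(h-k-1)E .
\]
This gives (b) and (c) for $k+1$, and completes the induction.

{\bf The next round.} Let $t=\min\{v_h,v_{h-1}+2.2W\}$. The gate $F_h$ is closed on $[v_{h-1}+\tau,t)$, so (G4) and (d) give $x_h(t)\le x_1(t)\le f'+\sigma$. By~\eqref{eq:drain}, $t=v_h$. By~\eqref{eq:closed}, $v_h\ge v_{h-1}+1.9W$.

We claim that $v'=v_h$ starts a round of base $f'$ and size $W'=y_0(v')-f'$. We have
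\[
W'\ge y_0(v,v_{h-1}]\ge3.9(h-1)W/h-2E\ge3.5W,
\]
and $N+v'\le7hW\le2hW'$. This is (i). Since $W'\ge W$, it is enough to verify (ii)--(iv) with the present values of $\sigma$ and $\tau$. Condition (ii) follows from (c) and $x_1(v')\le f'+\sigma$.

Consider a gate with control $x_k$, where $k<h$. We have $v'\ge v_{k-1}+5.8W$, and $x_k\le f'+\sigma$ up to time $v'$. By~\eqref{eq:closed} and~\eqref{eq:drain}, its level is $0$ at some time in $[v_{k-1}+W,v_{k-1}+5.2W]$. By (c), its control increases by at most $\sigma$ from that time until $v'$. So (G2) bounds its level by $5\sigma+E$ throughout $[v'-W/2,v']$. The level of $F_h$ at $v'$ is below $E$. This proves (iii).

Furthermore, (G3) now gives $y_k(t+\tau)\ge y_{k-1}(t)-E$ for $k<h$ and $[t,t+\tau]\subseteq[v'-W/2,v']$. Therefore
\begin{align*}
y_1(v')&\ge y_0(v'-\tau)-E\ge y_0(v')-\tau/h-3E\ge y_0(v')-\sigma/4,\\
y_{h-1}(v')&\ge y_0(v'-h\tau)-hE\ge y_0(v')-\tau-(h+2)E\ge y_0(v')-2\tau,
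\end{align*}
which is (iv).

Finally, for $t\in[v,v_{h-1}]$, claim (a) gives $y_0(t)-x_h(t)\ge W-h\tau$. For $t\in[v_{h-1},v']$, we have $y_0(t)-x_h(t)\ge3.5W-\sigma$. Both bounds are at least $W/2\ge(N+t)/(14h)$.
\end{proof}

\begin{theorem}\label{thm:steady}
For every $r\in(0,1)$ there are a set of servers and a tree-shaped unit job $J$, both of size polynomial in $1/r$, and a rate $\alpha$, with the following properties.
\begin{enumerate}
\item There is an $(r,b)$-adversary that injects one initial burst of unit jobs and then $\alpha$ copies of $J$ per time unit. Under \textit{JSQ} and every work-conserving policy, at least $\alpha t/14$ jobs are pending at every time $t$.
\item In the Markovian variant, let copies of $J$ arrive at rate $\alpha$. A static random allocation gives every server load at most $r$. Under \textit{JSQ} and every work-conserving policy, starting from the empty system, the number $Z(t)$ of pending jobs satisfies $\liminf_{t\to\infty}Z(t)/t\ge\alpha/14$ with positive probability.
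\end{enumerate}
\end{theorem}

\begin{proof}
Take $h=\max\{100,\lceil6/r\rceil\}$. In a regular execution, time $0$ starts a round of size $N$ and base $0$. Indeed, only $F_h$ can have a positive level, and that level is at most $N/(\mu M)\le6\sigma$. By Lemma~\ref{lem:round}, at least $t/(14h\mu)=\alpha t/14$ jobs have an active spine task at every time $t$.

For part 1, let $N=3M$. The initial burst consists of $N/\mu$ copies of $J$ with the spine tasks in $F_1,\dots,F_{h-1}$ removed. Then $\alpha$ copies of $J$ are injected at each positive integer time. Every execution is regular. Assigning reference servers in round-robin order within each pool gives~\eqref{eq:adv} for a suitable $b$, by~\eqref{eq:load}.

For part 2, the load bound is again~\eqref{eq:load}. By the strong law of large numbers, a Poisson process $X$ of rate $a$ satisfies $\sup_t(|X(t)-at|-\eta t)<\infty$ almost surely, for each $\eta>0$. Apply this to the arrivals and to the clocks of the servers. For $N$ large enough, the execution is regular with probability at least $1/2$, for every policy.

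It remains to reach the initial state from the empty one. With positive probability, each of the first $N/\mu$ jobs crosses $F_1,\dots,F_{h-1}$ before the next job arrives, while no server of $F_h$ completes a task. We take as time $0$ the moment when the last of them enters $F_h$.
\end{proof}

\section{Stability and Instability with Few Layers}\label{sec:shallow}

The job of Theorem~\ref{thm:steady} has many layers. We now show that an adversary needs only two, and we determine the order of the threshold for unit jobs.

\subsection{Instability with Two Layers}

The construction has two parts. Several servers are filled one after another, over periods of halving length, so that they all release jobs during the same short interval. The resulting bursts are arranged as in the lower bound of Azar, Naor and Rom~\cite{ANR} for online load balancing. They build the long queues that make the next filling possible.

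\begin{theorem}\label{thm:two}
For every integer $q\ge1$ there are $n$ servers, with $\log_2\log_2n\le24q+1$, and two $(1/q,b)$-adversaries against which \textit{JSW} is unstable under every work-conserving policy. The first injects unit jobs with at most two layers, so it also defeats \textit{JSQ}. The second injects chains of at most two tasks.
\end{theorem}

\begin{proof}
Let $K=24q$ and $m=2^K$. Take nested sets of servers $A_0\supset A_1\supset\dots\supset A_m$ with $|A_j|=2^{m-j}\cdot2mq$. Add servers $g_{j,i}$ for $1\le j\le m$ and $1\le i\le K$. Then $n\le4^m$, as required.

A \emph{$j$-job} has a root of processing time $1$, followed by a second layer with total work $p_j=|A_j|/(2q)$ and eligible set $A_{j-1}$. For the first adversary this layer consists of $p_j$ unit tasks. For the second it is a single task. All activation delays are $0$.

Let $C_s(t)$ be $t$ plus the remaining work at $s$. This function is nondecreasing, and \textit{JSW} chooses an eligible server with the smallest $C_s$.

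The adversary works in phases. A phase has an integer parameter $\tau\ge p_1$. It starts at an integer time $t_0$ and lasts $2T$, where $T=m\tau$. It requires
\begin{equation}\label{eq:phase}
C_s(t_0)\ge t_0+2T\qquad\text{for all }s\in A_m .
\end{equation}
For the first phase, this is ensured by a burst of one-task unit jobs at time $0$, each eligible at a single server.

Let $u_j=t_0+T+j\tau$. For all $j$ and $i$, at each integer time in $[u_j-2^i\tau,\ u_j-2^{i-1}\tau)$, the adversary injects two $j$-jobs. The root of each is eligible at $g_{j,i}$ and at one server of $A_m$, chosen in round-robin order. For fixed $j$, these intervals are disjoint and lie inside the phase.

The reference server of a root is its eligible server in $A_m$. At most $2m=|A_m|/q$ roots are injected per time unit. The second-layer tasks of $j$-jobs get reference servers in round-robin order in $A_{j-1}\setminus A_j$. They bring at most $2p_j=|A_{j-1}\setminus A_j|/q$ work per time unit. So~\eqref{eq:adv} holds with $r=1/q$ and a fixed $b$.

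We claim that $C_{g_{j,i}}(u_{j-1})\ge u_j$. This is clear if $g_{j,i}$ receives all the $2^i\tau$ roots eligible there in this phase, since the first arrives at time $u_j-2^i\tau$. If one of them goes to $s\in A_m$ instead, then at that moment $C_{g_{j,i}}\ge C_s\ge t_0+2T\ge u_j$.

The server $g_{j,i}$ only ever holds roots of $j$-jobs. Hence, under any policy, it completes $\tau$ of them during $(u_{j-1},u_j]$. Together, the $K$ servers $g_{j,i}$ activate work $K\tau p_j=6\tau|A_{j-1}|$ with eligible set $A_{j-1}$.

Let $c=\min_{s\in A_{j-1}}C_s(u_{j-1})$, and suppose that $C_s(u_j)<c+5\tau$ for some $s\in A_{j-1}$. Then each of these tasks went to a server whose value of $C$ was below $c+5\tau$. Tasks have size at most $\tau$, so every server received less than $6\tau$ of this work, a contradiction. Therefore
\[
\min_{s\in A_j}C_s(u_j)\ge\min_{s\in A_{j-1}}C_s(u_{j-1})+5\tau .
\]
It follows that $C_s(u_m)\ge u_0+5T=u_m+4T$ for all $s\in A_m$. This is~\eqref{eq:phase} for a new phase with parameter $2\tau$. The phases continue forever, and the queues of $A_m$ are unbounded.
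\end{proof}

In the reference allocation above, every dependency goes from $A_m$ to $A_0\setminus A_m$. Its topology is therefore feed-forward, the case shown in~\cite{CEFT} to be stable under every policy. The instability comes entirely from the additional choices.

\subsection{Stability of Proportional Service}

In this subsection all jobs are unit jobs, so all events occur at integer times. The \emph{type} of a task consists of its layer and of the subtree rooted at it, labeled with the eligible sets. Since jobs have bounded size, there is a finite number $\kappa$ of types.

The policy \textit{PROP} serves types in proportion to their numbers in the queue. Each server keeps a credit for each type, initially $0$. When it starts a task, it chooses a type with the largest credit among those present. It then adds to the credit of each type the fraction of the queue that has that type, and subtracts $1$ from the credit of the chosen type. This is Bramson's proportional processor sharing~\cite{B96}, rounded by the carpool rule of Fagin and Williams~\cite{FW}. Bounds like the next one are known for that rule~\cite{FW,CNPTW}.

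\begin{lemma}\label{lem:credit}
All credits lie in $[-\kappa,\kappa]$.
\end{lemma}

\begin{proof}
The credits of a server sum to $0$. It suffices to show that the total credit $c(X)$ of any set $X$ of $j$ types is at most $j(\kappa-j)$. In one step, $c(X)$ increases by at most $1$. It can increase only if the chosen type $\gamma$ is outside $X$ and some $\gamma'\in X$ is present. In that case, by induction, before the step
\[
2c(X)\le c(X\cup\{\gamma\})+c(X\setminus\{\gamma'\})\le2j(\kappa-j)-2 . \qedhere
\]
\end{proof}

Fix an even integer $w\ge10$. A \emph{window} is a set of $w$ consecutive integer times. Let
\[
\Phi(t)=\sum_s\exp\bigl(Q_s(t)/(4w)\bigr),\qquad B=4w\ln(5n),\qquad \Gamma=2+2\ln\bigl(1+8\ln(5n)\bigr).
\]

\begin{lemma}\label{lem:jsq}
Suppose that the tasks activated in the window ending at $t$ can be assigned to eligible servers with at most $w/2$ tasks per server. Then, under \textit{JSQ}, $\Phi(t)\le0.94\,\Phi(t-w)+0.3\,n$.
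\end{lemma}

\begin{proof}
Let $a=\exp(1/(4w))$. The completions at one time replace $\Phi$ by at most $\Phi/a+n/(4w)$. Consider a task that \textit{JSQ} sends to $s$ and the given assignment sends to $s^*$. At that moment $Q_s\le Q_{s^*}\le Q_{s^*}(t)+w$. So the task increases $\Phi$ by at most $(a-1)a^{Q_{s^*}(t)+w}$. Summing over the window,
\[
\Phi(t)\le a^{-w}\Phi(t-w)+n/4+\tfrac w2(a-1)a^w\,\Phi(t).
\]
The lemma follows from $a^{-w}<0.779$ and $\tfrac w2(a-1)a^w<0.164$.
\end{proof}

\begin{lemma}\label{lem:spread}
Give each task a weight in $[0,L]$ that depends only on its type. Suppose that before time $t$ all queues have length at most $B$, and that the weight activated in each window ending before $t$ is at most $A$. Under \textit{PROP}, the weight started in each such window is at most $\Gamma A+4n\kappa^2L$.
\end{lemma}

\begin{proof}
Fix a server. Let $q(u)=\max\{1,Q_s(u)\}$, let $Y(u)$ be the weight in its queue, and let $a(u)$ be the weight allocated to it at time $u$. Let $c(u)$ be the weighted sum of its credits before its choice at time $u$. Then $|c(u)|\le\kappa^2L$, and
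\[
Y(u+1)=\bigl(1-1/q(u)\bigr)Y(u)+a(u+1)+c(u+1)-c(u).
\]
Let $\bar Y$ solve the same recursion without the credit terms, starting from the empty system. The difference $\Delta=Y-\bar Y-c$ satisfies
\[
\Delta(u+1)=\bigl(1-1/q(u)\bigr)\Delta(u)-c(u)/q(u).
\]
Hence $|\Delta|\le\kappa^2L$ and $|Y-\bar Y|\le2\kappa^2L$. So the weight that the server starts in a window differs from $\sum_u\bar Y(u)/q(u)$, summed over the window, by at most $4\kappa^2L$.

A task allocated at time $v$ contributes to the term $\bar Y(u)/q(u)$ the fraction
\[
\pi(v,u)=\frac1{q(u)}\prod_{v\le j<u}\Bigl(1-\frac1{q(j)}\Bigr)
\]
of its weight. These fractions sum to at most $1$ over $u$. They are nonincreasing in $u$, because $q(u+1)\ge q(u)-1$. Since $q\le B$ before time $t$, their sum over $v+d\le u<t$ is at most $\exp(-d/B)$. Consequently, for even $d>0$ and $v+d\le u<t$,
\[
\pi(v,u)\le(2/d)\exp\bigl(-d/(2B)\bigr).
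\]
Let $I_0$ be the given window, and let $I_1,I_2,\dots$ be the consecutive disjoint windows that precede it. For $i\ge1$, a task activated in $I_{i+1}$ contributes to $I_0$ a fraction of at most $(2/i)\exp(-iw/(2B))$, whichever server holds it. So the total contribution over all servers is at most
\[
A\Bigl(2+2\sum_{i\ge1}\frac{\exp(-iw/(2B))}{i}\Bigr)\le A\bigl(2+2\ln(1+2B/w)\bigr)=\Gamma A . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:prop}
On $n$ servers, \textit{JSQ} with \textit{PROP} is stable against every $(r,b)$-adversary that injects unit jobs with at most $\lambda$ layers, provided that $r\le1/(5\Gamma^{\lambda-1})$.
\end{theorem}

\begin{proof}
We show by induction on $t$ that $\Phi(t)\le5n$, if $w$ is large enough. This gives $Q_s(t)\le B$. Before the first injection, $\Phi=n$. Assume the bound before time $t$.

Fix a nonempty set $U$ of servers. Call a task \emph{confined} if its eligible set is contained in $U$. Give each task a weight equal to the number of confined tasks in its subtree. Let $a_j$ be the largest weight of layer-$j$ tasks activated in a window ending by time $t$.

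By~\eqref{eq:adv}, $a_1\le|U|(rw+b)$. A task outside layer $1$ is activated one time unit after its parent starts, and a parent weighs at least as much as its children together. So Lemma~\ref{lem:spread}, with weight $0$ outside layer $j$, gives $a_{j+1}\le\Gamma a_j+4n\kappa^2L$. The number of confined tasks activated in the window ending at $t$ is therefore at most
\[
a_1+\dots+a_\lambda\le2\Gamma^{\lambda-1}rw|U|+C\le0.4\,w|U|+C,
\]
where $C$ does not depend on $w$, $t$ or $U$. Take $w\ge10C$. Then this number is at most $w|U|/2$ for every $U$. By Hall's theorem, the assignment required by Lemma~\ref{lem:jsq} exists. Hence $\Phi(t)\le0.94\cdot5n+0.3n=5n$.
\end{proof}

\begin{corollary}
Let $r^*(n)$ be the supremum of the rates $r$ for which some work-conserving policy makes \textit{JSQ} on $n$ servers stable against all adversaries of rate $r$ that inject unit jobs with at most two layers. Then $r^*(n)=\Theta(1/\log\log n)$.
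\end{corollary}

\begin{proof}
Theorem~\ref{thm:prop} gives $r^*(n)\ge1/(5\Gamma)$. For large $n$, apply Theorem~\ref{thm:two} with $q=\lfloor(\log_2\log_2n-1)/24\rfloor$, leaving the remaining servers unused. This gives $r^*(n)\le1/q$.
\end{proof}

\section{A Universally Stable Allocation Rule}\label{sec:repair}

We return to the general jobs of Section~\ref{sec:model}. In both counterexamples, early tasks avoid a server because of its backlog of deep tasks, although they could have been served ahead of that backlog. Early tasks should not ignore deep ones altogether, since they might then occupy a server that a deep task cannot avoid. The following rule counts deep work at a sublinear cost.

Let $\lambda$ be a bound on the number of layers. Let $W_{s,i}(t)$ be the remaining work at server $s$ of tasks of layer at most $i$. The rule \emph{Layered-Shortest-Workload} (\textit{LSW}) sends a task of layer $j$ to an eligible server that minimizes
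\[
p_{s,j}=\sum_{i=j}^{\lambda}W_{s,i}^{1/i}.
\]
The policy \emph{Nearest-From-Source} (\textit{NFS}) serves a task of the smallest layer, with arbitrary ties. Neither needs to know $r$, $b$ or $n$. The proof below is a drift argument in the tradition of~\cite{TE}. The decreasing exponents make the error caused by blocked tasks smaller than the drift.

\begin{theorem}\label{thm:repair}
\textit{LSW} with \textit{NFS} is stable against every $(r,b)$-adversary with $r<1$ whose jobs have at most $\lambda$ layers.
\end{theorem}

\begin{proof}
Constants in $O(\cdot)$ may depend on the parameters of the system, but not on time. Let $G=\max_{s,i}W_{s,i}^{1/i}$ and $\eta=1+G^{1-1/\lambda}$.

An interval of bounded length contains $O(1)$ injections and completions. Each activation occurs within $D_{max}$ after an injection or a completion of the same job. So such an interval contains $O(1)$ activations, and $O(1)$ tasks are delayed at any time. In particular, $G$ changes by $O(1)$ in one time unit.

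If $s$ is not serving a task of layer at most $i$, then $W_{s,i}=O(1)$. Indeed, either $s$ is empty, or it had no such task when its current service began, at most $T_{max}$ ago.

Let $R_{s,i}$ be the work of the blocked or delayed tasks of layer at most $i$ with reference server $s$. A job with a blocked task of layer at most $i$ has an uncompleted task of layer less than $i$. An uncompleted task of the smallest layer in that job is feasible, so it is delayed or active. Therefore, with $W_{s,0}=0$,
\[
R_{s,i}=O\Bigl(1+\sum_{s'}W_{s',i-1}\Bigr)=O(1+G^{i-1}).
\]
Let $V_s(t)=\sup_{u\le t}\{N_s([u,t])-r(t-u)\}$. This quantity lies in $[0,b]$. It jumps by the work injected with reference server $s$, and otherwise decreases at rate at most $r$. Define
\[
U_{s,i}=W_{s,i}+R_{s,i}-V_s,\qquad \Psi=\sum_{s}\sum_{i=1}^{\lambda}\frac{(U_{s,i}^+)^{1+1/i}}{1+1/i}.
\]
Since $|x^{1/i}-y^{1/i}|\le|x-y|^{1/i}$ for $x,y\ge0$, we have
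\begin{equation}\label{eq:grad}
\frac{\partial\Psi}{\partial U_{s,i}}=(U_{s,i}^+)^{1/i}=W_{s,i}^{1/i}+O(\eta).
\end{equation}
The estimate remains valid if $U_{s,i}$ is changed by $O(1)$. We now bound the changes of $\Psi$.

{\bf Injections.} The quantity $R_{s,i}$ increases by no more than $V_s$ does. So $\Psi$ does not increase.

{\bf Activations.} Suppose that task $k$, of layer $j$ and with reference server $s^*$, is sent to $s$. For each $i\ge j$, the amount $t_k$ moves from $U_{s^*,i}$ to $U_{s,i}$. By~\eqref{eq:grad}, $\Psi$ changes by $t_k(p_{s,j}-p_{s^*,j})+O(\eta)$. This is at most $O(\eta)$, because $s^*$ is eligible.

{\bf Service.} Between events, $U_{s,i}$ decreases at rate at least $1-r$ if $s$ is serving a task of layer at most $i$. Otherwise it increases at rate at most $r$, and $W_{s,i}=O(1)$. In both cases, its contribution to $d\Psi/dt$ is at most $-(1-r)W_{s,i}^{1/i}+O(\eta)$.

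Adding these changes over one time unit gives
\[
\Psi(t+1)-\Psi(t)\le-(1-r)G(t)+O\bigl(1+G(t)^{1-1/\lambda}\bigr).
\]
The right side is negative when $G(t)$ exceeds some constant $G_0$. When $G(t)\le G_0$, we have $\Psi(t+1)=O(1)$. Hence $\Psi$ is bounded at integer times. Since $W_{s,\lambda}\le U_{s,\lambda}+b$, the workloads are bounded at integer times, and therefore at all times. So are the queue lengths.
\end{proof}

Two special cases show what is needed for our negative results. For $\lambda=1$, the theorem says that \textit{JSW} is stable under every policy at every rate below $1$, so dependencies are needed. For singleton eligible sets, it says that \textit{NFS} stabilizes the reference allocation, so the choice of servers is needed too.

\section{Future Work}

Our counterexamples use forks or unequal processing times, and they use large eligible sets. We do not know whether some policy makes \textit{JSQ} stable at every load below $1$ for chains of identical tasks, or for unit jobs with two choices per task. It is also open whether Poisson arrivals and a fixed number of layers allow instability at arbitrarily low load under every policy.

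For unit jobs with a fixed number $\lambda\ge3$ of layers, our results place the threshold between $\Omega((\log\log n)^{1-\lambda})$ and $O(1/\log\log n)$. Closing this gap, and extending the lower bound to jobs with AND or OR dependencies, would complete the picture for jobs with few layers.

\end{document}
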